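# In-context Learning with Value-Free Mamba-2 Layers: An Exact Approximation Limit and Polynomial-Depth Circuit Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work constructs in-context stochastic gradient descent from alternating Mamba-2 (SSD) and linear self-attention layers. It argues that attention is needed because its SSD layer has no value matrix. We determine what that layer can do alone, in the same idealized model: fixed prompt length, width $d+1$, one head, position-indexed gates, no MLP, and exact arithmetic. Already with gates in $\{0,1\}$, SSD stacks approximate a continuous predictor uniformly on compact sets if and only if it respects sign flips of the tokens and vanishes when all labels vanish. With unrestricted real gates, polynomial depth suffices to run any polynomial-size circuit on the sign-normalized data. This simulation gives up four examples and succeeds with high probability on nondegenerate prompts. We also prove that attention does matter for small steps: with bounded tokens and gates, depth-$\ell$ SSD stacks with weights $O(1/\ell)$ have linear decision boundaries up to an error $O(1/\ell)$ in the prediction.

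## 1 Introduction

Constructions for in-context learning (ICL) usually treat one algorithm at a time, beginning with gradient descent (GD) in linear self-attention (LSA) (Von Oswald et al., 2023). Anonymous (n.d.), which we call the source paper, takes this approach to the state space duality (SSD) layer of Mamba-2 (Dao & Gu, 2024). It obtains one GD step from one SSD layer, and approximate stochastic gradient descent (SGD) from SSD ∘ LSA hybrids.

Remark 4.1 and Section 5 of the source paper argue that depth alone cannot take SSD beyond one step. Without a value matrix, a layer that updates the labels also overwrites the features. The model has no spare coordinates in which to protect them. We ask how much this restriction costs, over all possible learning algorithms.

In section 4, we find exactly which continuous predictors deep SSD stacks approximate. There are two obstructions, and hybrids share the first. The second concerns only prompts whose labels are all zero. Multi-step GD and SGD are subject to neither, so they need no attention layer.

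In section 5, we make the approximation efficient. Four examples are turned into a coordinate frame, and the query token becomes a three-register computer that reads the remaining examples.

Our contributions are as follows.

- We characterize the closure of SSD stacks for every $n,d\ge1$. For light-tailed tasks whose labels are almost surely not all zero, no hybrid has smaller risk than the infimum over SSD stacks.
- We prove that small-step SSD stacks with bounded tokens and gates are confined to approximately linear decision boundaries, while small-step LSA is not.
- With real gates and four spare examples, we simulate any circuit on sign-normalized data in polynomial depth, with high probability on nondegenerate prompts. This includes hybrids of any width with bounded parameters and activations.

## 2 Related Work

**Transformers and ICL.** LSA can implement GD, preconditioned GD and second-order least-squares methods (Von Oswald et al., 2023; Ahn et al., 2023; Vladymyrov et al., 2024). Causal masking weakens the standard GD construction (Ding et al., 2024). Constructions for general algorithms use MLPs and scratch coordinates (Bai et al., 2023; Giannou et al., 2023).

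**State space models and ICL.** Besides the source paper, the closest constructions are those of Sushma et al. (2024) and Li et al. (2025), which implement variants of GD. We borrow from the latter the view of gates as sample weights. Wang & Xue (2023) and Muca Cirone et al. (2024) prove density theorems in which the state dimension grows. Cooper et al. (2026) and Zubić et al. (2026) prove lower bounds in terms of finite memory and depth. These do not conflict with our results, which use exact arithmetic and depth growing with the input.

**Universality through control.** Cheng et al. (2025) give general universality criteria that rely on feedforward layers. Liu et al. (2025) treat softmax attention with added linear maps. Lie brackets yield interpolation for neural ODEs (Cuchiero et al., 2020) and generic attention-type layers (Agrachev & Letrouit, 2024). Two recent preprints address interpolation by residual self-attention (Marcotte & Bruna, 2026) and Lie generation for linear attention (arXiv:2612.06913); we have not been able to consult their full texts. Brackets of the layer vector fields alone cannot prove our characterization (Remark 4.1).

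**Borrowed techniques.** Section 4 uses the saturation method of Jurdjevic & Kupka (1981) and shears in the style of Andersén & Lempert (1992). Section 5 uses the Newton–Schulz iteration, memory stored in digits (Siegelmann & Sontag, 1995), uncomputation (Bennett, 1973), and borrowed registers (Ben-Or & Cleve, 1992).

## 3 Preliminaries

Put $D=d+1$ and $N=n+1$. We write $z[\alpha]$ for coordinate $\alpha$ of a vector $z$. The source paper's factor $1/n$ is absorbed into the weights.

### 3.1 In-context Learning

A *prompt* is a matrix
$$Z=[z_1\ \cdots\ z_N]=\begin{bmatrix}x_1&\cdots&x_n&x_N\\ y_1&\cdots&y_n&0\end{bmatrix}\in\mathbb R^{D\times N}.$$
A model's *prediction* $f(Z)$ is entry $(D,N)$ of its output. Parameters never depend on the prompt. We call $f$ *sign-equivariant* if
$$f(\sigma_1z_1,\dots,\sigma_Nz_N)=\sigma_Nf(z_1,\dots,z_N)\qquad\text{for all }\sigma\in\{\pm1\}^N.$$

### 3.2 Linear Self-Attention

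**Definition 3.1** (LSA). A causal LSA layer with parameters $P,Q\in\mathbb R^{D\times D}$ is the map
$$z_i\mapsto z_i+\sum_{j\le i}Pz_j\,(z_j^\top Qz_i).$$

### 3.3 Mamba-2

**Definition 3.2** (SSD). An SSD layer with matrix $S\in\mathbb R^{D\times D}$ and gates $a_2,\dots,a_N\in\mathbb R$ is the map
$$z_i\mapsto z_i+\sum_{j\le i}a_{i:j}\,z_j\,(z_j^\top Sz_i),\qquad a_{i:j}=a_i\cdots a_{j+1},\quad a_{i:i}=1.$$

This is Definition 3.2 of the source paper. A *pure stack* is a composition of SSD layers. A *hybrid* may also contain LSA layers, in any order.

## 4 Deep Mamba-2

### 4.1 The Closure of Pure Stacks

**Theorem 4.1** (Exact approximation limit). *Let $n,d\ge1$, and let $f$ be a continuous function on prompts. The following are equivalent.*

1. *On every compact set, $f$ is a uniform limit of predictions of pure stacks.*
2. *The same holds with all gates in $\{0,1\}$.*
3. *The function $f$ is sign-equivariant and vanishes whenever $y_1=\dots=y_n=0$.*

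*Every hybrid is sign-equivariant. Hence every hybrid that predicts zero from zero labels satisfies (2).*

*Proof sketch.* Differences of binary masks isolate the action of one token on another. Lie brackets multiply these actions by quadratic forms in other context tokens. The discrepancy between a layer and its continuous flow supplies quadratic forms in the query. These fields generate a dense family of small changes to the query's label, which a final dilation amplifies. Full proofs are in section A. □

A deep stack is a polynomial of high degree, so approximation on compact sets does not by itself control Gaussian risk. We close this gap by showing that SSD layers can clip their own inputs.

**Corollary 4.2** (Attention does not lower the optimal risk). *Let $Z$ be a random prompt and $y$ a square-integrable target. Suppose that the labels are almost surely not all zero and that $|y_i|\le W(1+\|x_i\|)$, where $W\ge0$ and every $\|x_i\|$ have all exponential moments finite. Then*
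$$\inf_{\text{pure stacks with gates in }\{0,1\}}\mathbb E(f(Z)-y)^2=\inf_{\text{measurable sign-equivariant }f}\mathbb E(f(Z)-y)^2 .$$

Consider linear regression with standard Gaussian features, any sub-Gaussian prior, and symmetric sub-Gaussian noise, all independent. The conditional mean is sign-equivariant, so the right side is the Bayes risk. This covers the source paper's noiseless Gaussian task. The weak benefit of depth in its experiments therefore does not reflect a limit on what deep stacks can represent.

### 4.2 A Lower Bound for Small Steps

**Proposition 4.3** (Small steps give linear boundaries). *Let $d\ge2$. Fix a context and three unit queries with sum zero. Suppose that a pure stack has $\ell$ layers, gates in $[-1,1]$, and $\|S\|\le\lambda/\ell$ in each layer. Suppose also that all tokens have norm at most $B$ throughout the three forward passes. If $\ell\ge\beta:=\lambda B^2$, then one of the three predictions is at most*
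$$n\beta^2e^{(n+1)\beta}/\ell .$$
*In contrast, if $x_j[1]=0$ for all $j\le n$, then $\ell$ LSA layers with $\|P\|=1$ and $\|Q\|=3/\ell$ predict exactly $1$ at three such queries.*

**Remark 4.1.** In continuous depth, the SSD query obeys $\dot v=(v^\top S(t)v)v+A(t)v$, where $A(t)$ depends only on the context. The prediction is then a positive multiple of a linear function of the query. Thus Theorem 4.1 depends on the layers being discrete.

## 5 Pure Mamba-2 Performs General Algorithms

### 5.1 Simulating Circuits

For $d\ge2$, write $\bar z=(z[1],z[2],z[D])\in\mathbb R^3$. For an integer $b\ge1$, a prompt is *$b$-regular* if its entries have magnitude at most $2^b$, and the numbers
$$x_1[1],\dots,x_N[1],\qquad\det[\bar z_1\ \bar z_2\ \bar z_3],\qquad\det[\bar z_{n-3}\ \bar z_{n-2}\ \bar z_{n-1}]$$
have magnitude at least $2^{-b}$.

For the source paper's Gaussian task with $d\ge3$, regularity fails with probability $O(nd\,2^{-b/2})$. Indeed, each determinant is distributed as $\|(w[3],\dots,w[d])\|$ times a standard Gaussian $3\times3$ determinant, and each factor has magnitude below $t$ with probability $O(t)$.

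Let $\mathbb F_b=2^{-b}\mathbb Z\cap[-2^b,2^b]$, encoded in binary.

**Theorem 5.1** (Polynomial-depth simulation). *Let $d\ge2$ and $n\ge7$. Let $\mathcal A$ be a Boolean circuit of size $s$ that maps $n-4$ examples and a query, with entries in $\mathbb F_b$, to a number in $\mathbb F_b$. For every distribution $\mu$ of prompts, there is a pure stack with real gates, width $d+1$ and depth $\mathrm{poly}(s,b,n,d)$ such that*
$$\big|f(Z)-\sigma_N\,\mathcal A(\hat z_1,\dots,\hat z_{n-4},\hat x)\big|\le2^{-b}$$
*with probability at least $\mu(b\text{-regular})-2^{-b}$. Here $\sigma_k=\operatorname{sgn}x_k[1]$, and $\hat z_k,\hat x$ are vectors over $\mathbb F_b$ that lie entrywise within $2^{-b}$ of $\sigma_kz_k$ and $\sigma_Nx_N$.*

*Proof sketch.* We enlarge four examples so that they can be normalized without disturbing the others. Three become an orthonormal frame, which lets a layer apply any linear map to three coordinates of the query. The fourth lets two layers add the cube of one coordinate to another. These operations extract binary digits, and one coordinate stores all the wires of the circuit. □

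**Corollary 5.2** (Removing attention). *Let $d\ge2$ and $n\ge7$. Consider a depth-$\ell$ hybrid of width $D'\ge D$, applied to the first $n-4$ examples and the query, padded with zero coordinates. Suppose that its parameters, and its activations on $b$-regular prompts, have magnitude at most $2^b$. For every $\mu$, a pure stack with real gates, width $d+1$ and depth $\mathrm{poly}(\ell,D',b,n)$ matches its prediction within $2^{-b}$ with probability at least $\mu(b\text{-regular})-2^{-b}$.*

**Discussion.** Theorem 5.1 applies to any polynomial-time learner on the sign-normalized data, such as multi-epoch SGD for the logistic loss, Adam, or a Lasso solver. Depth is polynomial in the number of accurate bits, and no coordinate or token is added to the prompt.

## 6 Conclusion

In this model, the missing value matrix excludes no continuous sign-equivariant predictor that vanishes on zero labels. Under the conditions of Corollary 5.2, it costs at most four examples and a polynomial increase in depth. It is a real obstruction for small steps.

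These results concern representation. The constructions use very large weights and exact arithmetic, and we make no claim about training. Theorem 4.1 gives no depth bound, and we do not know whether Theorem 5.1 holds with gates in $[0,1]$.

## A Appendix

### A.1 Proof of Theorem 4.1 (Exact approximation limit)

Both layer types commute with changing the sign of any token, and SSD layers preserve a zero label row. This proves (1)⇒(3) and the equivariance of hybrids. Since (2)⇒(1) is immediate, it remains to prove (3)⇒(2).

Call a continuous map on an open subset of $\mathbb R^{D\times N}$ *reachable* if it is a uniform limit, on each compact subset, of pure stacks with binary gates. Compositions of reachable maps are reachable. Call a polynomial vector field $V$ *available* if its flow $e^{tV}$ is reachable on its domain for every $t\ge0$. Set
$$\mathfrak g=\{V:\ V\text{ and }-V\text{ are available}\}.$$
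Write $\nabla_UV$ for the derivative of $V$ along $U$, and $[U,V]=\nabla_UV-\nabla_VU$.

**Lemma A.1.** *The available fields form a convex cone, closed under coefficientwise limits of bounded degree, and $\mathfrak g$ is a Lie algebra. If $\mathrm{id}+V$ is an SSD layer with binary gates, then $V\in\mathfrak g$ and $-\nabla_VV$ is available.*

*Proof.* Suppose that on each compact set there are reachable maps $\Psi_h=\mathrm{id}+hV+o(h)$ as $h\downarrow0$. Iterate $\Psi_{t/m}$ a total of $m$ times in a compact neighborhood of the exact trajectories. The errors satisfy $e_{k+1}\le(1+C/m)e_k+o(1/m)$, so they tend to zero. Hence $V$ is available.

Apply this criterion, with $h=s^2$ where appropriate, to
$$e^{hU}\circ e^{hV}=\mathrm{id}+h(U+V)+O(h^2),$$
$$e^{-sV}\circ e^{-sU}\circ e^{sV}\circ e^{sU}=\mathrm{id}+s^2[U,V]+O(s^3).$$
For a layer field $V$, apply it first to the layers $\mathrm{id}\pm hV$, and then to
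$$e^{-sV}\circ(\mathrm{id}+sV)=\mathrm{id}-\tfrac{s^2}{2}\nabla_VV+O(s^3).$$
Closure under limits follows from continuous dependence of flows on their coefficients. □

**Step 1: isolating pairs.** Let $R^S$ be the field $\dot z_i=(z_i^\top Sz_i)z_i$, acting on every token. For $j<i$, let $E^S_{ji}$ be the field $\dot z_i=(z_j^\top Sz_i)z_j$, acting only on token $i$. For an interval $I$ of positions, put
$$B_I^S=\sum_{j<i,\ \ j,i\in I}E^S_{ji}.$$
Take $a_t=1$ exactly when $t-1,t\in I$. The layer field is $R^S+B_I^S$. Taking $I$ empty gives $R^S\in\mathfrak g$, so $B_I^S\in\mathfrak g$ and
$$E^S_{ji}=B^S_{[j,i]}-B^S_{[j+1,i]}-B^S_{[j,i-1]}+B^S_{[j+1,i-1]}\in\mathfrak g.\tag{1}$$

Below, $Q$ is any symmetric matrix, $q(z)=z^\top Qz$, and $K$ is any skew-symmetric matrix. Since $z_j^\top Kz_j=0$,
$$q(z_j)E^K_{ji}=[E^K_{ji},E^Q_{ji}]\in\mathfrak g.\tag{2}$$

**Step 2: multiplying by a third token.** We claim that
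$$q(z_k)E^S_{ji}\in\mathfrak g\qquad\text{whenever }j,k<i\text{ and }j\ne k.\tag{3}$$
Fix $k<j<i$, and write $p=z_k$, $u=z_j$, $v=z_i$. Define fields acting on $v$ by
$$F_{\alpha\beta\gamma\delta}:\ \dot v=p[\alpha]u[\beta]u[\gamma]v[\delta]\,p,\qquad
G_{\alpha\beta\gamma\delta}:\ \dot v=u[\alpha]p[\beta]p[\gamma]v[\delta]\,u.$$
Both are symmetric in their middle indices. With $E^{\alpha\beta}$ denoting the choice $S=e_\alpha e_\beta^\top$, differentiation gives
$$[E_{kj}^{\alpha\beta},E_{ji}^{\gamma\delta}]=F_{\alpha\beta\gamma\delta}+G_{\beta\alpha\gamma\delta},\qquad
[E_{ji}^{\gamma\delta},E_{ki}^{\alpha\beta}]=F_{\alpha\beta\gamma\delta}-G_{\gamma\alpha\delta\beta}.$$

Work modulo $\mathfrak g$. The first identity makes $F$ symmetric in indices 1 and 3, and hence in its first three indices. The two identities together give $F_{\alpha\beta\gamma\delta}\equiv-F_{\alpha\delta\gamma\beta}$. Thus the transposition $(1\,2)$ fixes $F$, while $(2\,4)$ negates it. Their product has order three, so $F\equiv-F$. Therefore $F\equiv G\equiv0$, which proves (3) for both orders of $j$ and $k$.

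**Step 3: multiplying by the receiving token.** We claim that
$$q(z_i)E^K_{ji}\in\mathfrak g.\tag{4}$$
First, every field $\nabla_{E^S_{kl}}E^K_{ji}$ belongs to $\mathfrak g$:

- If $l\notin\{j,i\}$, it is zero.
- If $l=j$, it equals $[E^S_{kj},E^K_{ji}]$.
- If $l=i$, it is $\dot z_i=(z_j^\top Kz_k)(z_k^\top Sz_i)z_j$. This vanishes for $k=j$ and is a sum of fields (3) otherwise.

Consequently $\nabla_{B^S_I}B^K_I\in\mathfrak g$.

Put $X=R^Q+B_I^Q$ and $Y=B_I^K$. Since $R^K=0$, the field $X+tY$ is a layer field for every real $t$. Also $\nabla_YY\in\mathfrak g$. By Lemma A.1,
$$-\nabla_{X+tY}(X+tY)+t^2\nabla_YY=-\nabla_XX-t(\nabla_XY+\nabla_YX)$$
is available. Dividing by $|t|$ and letting $t\to\pm\infty$ gives $\nabla_XY+\nabla_YX\in\mathfrak g$. Adding $[X,Y]$ gives $\nabla_XY\in\mathfrak g$. Subtracting $\nabla_{B^Q_I}Y$ leaves
$$\nabla_{R^Q}Y=\sum_{j<i,\ \ j,i\in I}\big(2q(z_j)+q(z_i)\big)E^K_{ji}\in\mathfrak g.$$
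Isolate one pair as in (1), and subtract twice (2). This proves (4).

**Step 4: a dense family of label updates.** For $V\in\mathfrak g$, restrict entry $(D,N)$ of $V$ to prompts. Let $\mathcal F$ be the vector space of these polynomials.

Fix $j\le n$. Write $v=z_N$ and $\partial=z_j\cdot\nabla_v$, so that $g\partial$ denotes the field $\dot v=gz_j$. Define
$$\mathcal M=\{g:\ \partial g=0,\ g\partial\in\mathfrak g\}.$$
By (1), $\mathcal M$ contains $\omega_\alpha=y_jv[\alpha]-x_j[\alpha]v[D]$ for every $\alpha\le d$.

If $h\partial\in\mathfrak g$ and $\partial^2h=0$, then multiplication by $\partial h$ preserves $\mathcal M$, because $[g\partial,h\partial]=g(\partial h)\partial$. We use three choices of $h$.

| $h$ | Why $h\partial\in\mathfrak g$ | $\partial h$ |
|---|---|---|
| $z_j^\top Qv$ | (1) | $q(z_j)$ |
| $q(z_k)y_jv[D]$, with $k\le n$, $k\ne j$ | (3) | $y_j^2q(z_k)$ |
| $y_j\omega_\alpha\omega_\beta v[D]$ | $2h\partial=[\omega_\alpha\partial,\ v[D]^2\omega_\beta\partial]$ and (4) | $y_j^2\omega_\alpha\omega_\beta$ |

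On prompts, $\omega_\alpha=y_jx_N[\alpha]$, and entry $(D,N)$ of $g\partial$ is $gy_j$. Hence $\mathcal F$ contains $y_j^2x_N[\alpha]$ times any product of factors
$$q(z_j),\qquad y_j^2q(z_k),\qquad y_j^4x_N[\beta]x_N[\gamma].\tag{5}$$

Let $f$ satisfy condition 3 of the theorem, and work on the box of prompts with entries in $[-B,B]$. Approximate $f$ by a polynomial. Average over sign flips to make the polynomial equivariant, and subtract its value at zero labels. This at most doubles the error.

Each remaining monomial $m$ is even in every example, odd in the query, and divisible by some $y_j$. By (5), $y_j^{2r}m\in\mathcal F$ for all large $r$. For one such $r$,
$$m\cdot\Big(1-\big(1-(y_j/B)^{2r}\big)^k\Big)\in\mathcal F\qquad(k\ge1).$$
As $k\to\infty$, these polynomials converge uniformly to $m$ on the box, because $y_j$ divides $m$. So $f$ is a uniform limit of elements of $\mathcal F$.

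**Step 5: amplification.** We show that $Z\mapsto CZ$ is reachable for every $C>1$. The maps used here preserve each token's direction, so we track $u=\|z\|^{-2}$.

The flows of $\pm R^{I_D}$ translate $u$, as long as it stays positive. A layer with zero gates and $S=\sigma cI_D$, where $\sigma,c>0$, sends $u$ to $c\varphi(u/c)$, with
$$\varphi(t)=\frac{t^3}{(t+\sigma)^2},\qquad \varphi'(1)=\frac{1+3\sigma}{(1+\sigma)^3},\qquad \varphi''(t)=\frac{6\sigma^2t}{(t+\sigma)^4}>0.$$
Choose $\sigma$ so that $\varphi'(1)=C^{-2}$. Translate by $c$, apply this layer, and translate by $-c\varphi(1)$. The result is
$$u\mapsto c\big(\varphi(1+u/c)-\varphi(1)\big).$$
By convexity this is positive and decreases to $u/C^2$ as $c\to\infty$. The output norm therefore increases to $C\|z\|$. Dini's theorem makes the convergence uniform on compact sets, including those containing $z=0$.

Finally, let $V\in\mathfrak g$. The map $Ce^{V/C}$ is reachable. Since a prompt has $Z_{D,N}=0$, its prediction tends to $V_{D,N}(Z)$ uniformly on compact sets as $C\to\infty$. Together with Step 4, this proves the theorem. □

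### A.2 Proof of Corollary 4.2 (Optimal risk)

It suffices to approximate each square-integrable equivariant $f$ in $L^2$. Averaging the law of $Z$ over sign flips does not change the norm of an equivariant function. The averaged law is concentrated on the open set where some label is nonzero. By density and sign averaging, we may assume that $f$ is continuous, equivariant and compactly supported in that set.

For $Q\succeq0$ and $R>0$, put $t=\sqrt{z^\top Qz}$ and
$$\kappa_Q(z)=\frac{\sin(t/R)}{t/R}\,z.$$
Apply $J$ layers with zero gates and matrices $-4Q/(3\rho^2)$, for $\rho=3^JR,3^{J-1}R,\dots,3R$. By the triple-angle formula, they multiply each token by $\phi_J(t)/t$, where
$$\phi_J(t)=R\sin\!\Big(m\arcsin\frac{t}{mR}\Big)=\pm R\,T_m\Big(\frac{t}{mR}\Big),\qquad m=3^J.$$
Here $T_m$ is the Chebyshev polynomial, and the last expression is valid for all $t$. These stacks converge pointwise to $\kappa_Q$. Moreover,
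$$|\phi_J(t)/t|\le e^{2t/R}\qquad\text{for all }J\text{ and }t>0.\tag{6}$$
For $t\le mR$, this follows from $|\sin m\theta|\le m|\sin\theta|$. For $t>mR$, use $T_m(x)\le(2x)^m\le e^{2mx}$ for $x\ge1$.

Let $\kappa_1$ use $Q=\operatorname{diag}(I_d,0)$ and let $\kappa_2$ use $Q=I_D$. Both map prompts to prompts. We make four successive approximations in $L^2$.

1. Replace $f$ by $f\circ\kappa_2\circ\kappa_1$ with $R$ large, using bounded convergence.
2. Replace the outer $f$ by a stack, using Theorem 4.1 and the bounded range of $\kappa_2$.
3. Replace $\kappa_2$ by a stack. The tokens of $\kappa_1(Z)$ have norm at most $R+W(1+R)$. Since the outer map is now a polynomial, (6) gives dominated convergence.
4. Replace $\kappa_1$ by a stack. By (6), the squared errors are dominated by a polynomial in $\|Z\|$ times $\exp(C\sum_i\|x_i\|)$, which is integrable. □

### A.3 Proof of Proposition 4.3 (Small steps)

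Layer $k$ multiplies the query token by $(1+q_k)I+A_k$. Here $|q_k|\le\beta/\ell$ and $\|A_k\|\le n\beta/\ell$. By causality, $A_k$ does not depend on the query.

This matrix differs from $(1+q_k)(I+A_k)$ by at most $n\beta^2/\ell^2$ in norm. Both matrices have norm at most $e^{(n+1)\beta/\ell}$. Telescoping the products gives, at each of the three queries,
$$|f(x)-c(x)\langle w,x\rangle|\le n\beta^2e^{(n+1)\beta}/\ell,\qquad c(x)=\prod_k(1+q_k)\ge0,$$
where $w$ depends only on the context. The queries sum to zero, so one has $\langle w,x\rangle\le0$.

For LSA, take $P=e_De_1^\top$ and $Q=(e_1e_1^\top-3e_2e_2^\top)/\ell$. The features never change, and the context contributes zero. The prediction is $x[1]^3-3x[1]x[2]^2$. This equals $1$ at the three cube roots of unity in the first coordinate plane. □

### A.4 Proof of Theorem 5.1 (Polynomial-depth simulation)

Write $\mathrm{poly}$ for a polynomial in $s,b,n,d$. Every stack is equivariant and regularity is unaffected by signs, so we may assume that all $\sigma_k=1$. All bounds below are uniform over the compact set of such regular prompts.

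We use the Newton–Schulz map $\nu(t)=(3t-t^3)/2$. If $\gamma\le|t|\le3/2$, then $O(1+\log(1/\gamma)+\log(1/\eta))$ iterations bring $t$ within $\eta$ of $\operatorname{sgn}t$. Indeed, $\nu$ is odd, preserves $(0,1]$, and maps $[1,3/2]$ into $[1/2,1]$. It satisfies $\nu(t)\ge11t/8$ on $[0,1/2]$ and $1-\nu(t)\le\frac58(1-t)$ on $[1/2,1]$.

**Step 1: two operations.** A *transfer* changes just one token:
$$z_i\leftarrow z_i+\sum_{j<i}c_jz_j(z_j^\top Sz_i).\tag{7}$$
It is a locally uniform limit of single layers. If all $c_j\ne0$, use the matrix $\epsilon S$ and the gates
$$a_{j+1}=c_j/c_{j+1}\quad(j\le i-2),\qquad a_i=c_{i-1}/\epsilon,\qquad a_t=0\quad(t>i).$$
Then $a_{i:j}=c_j/\epsilon$, and every unwanted term is $O(\epsilon)$. Zero weights follow by continuity.

A *cubic shear* changes just the query $v=z_N$, using $p=z_n$:
$$v\leftarrow v+c\,p[D]^2\omega^3p,\qquad\omega=p[D]v[1]-p[1]v[D].\tag{8}$$
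It is a locally uniform limit of two layers. Set $a_N=1$ and all other gates to zero, and let $K=e_De_1^\top-e_1e_D^\top$. The layer with matrix $TK$ sends $v$ to $v'=v+T\omega p$ and fixes the context. The layer with matrix $-TK+cT^{-3}e_De_D^\top$ then produces
$$v+cT^{-3}\big(p[D]v'[D]\,p+v'[D]^2v'\big).$$
As $T\to\infty$, this tends to (8), and the change in the context tends to zero.

It therefore suffices to use polynomially many layers, transfers and cubic shears.

**Step 2: a frame.** Let $\Lambda$ be the diagonal projection onto coordinates $1,2,D$. Apply to each of $z_{n-3},z_{n-2},z_{n-1}$ the transfer with $S=\Lambda$ and weight $\tau$ on tokens $1,2,3$.

Write the resulting tokens as $\lambda\tau p_1,\lambda\tau p_2,\lambda\tau p_3$. The scale $\lambda>0$ is a known constant, initially $1$, which we may redefine. We describe the construction in the limit $\tau\to\infty$. In these rescaled variables, each operation will be a polynomial map whose coefficients converge.

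Let $H$ and $H'$ be the two matrices in the definition of regularity. Initially $[\bar p_1\ \bar p_2\ \bar p_3]=HH^\top H'$. The entries of the $p_i$ are at most $2^{O(b)}$, and this matrix has smallest singular value at least $2^{-O(b)}$. Rescale so that $\|\bar p_i\|\le1$.

Apply a layer with zero gates and matrix $-\Lambda/(3\lambda^2\tau^2)$, and then replace $\lambda$ by $2\lambda/3$. Each enlarged token undergoes
$$p\leftarrow\tfrac12(3-\|\bar p\|^2)\,p,$$
while all other tokens are fixed in the limit. This applies $\nu$ to $\|\bar p\|$, so repeating it normalizes $\bar p$. Transfers with weights $-(\lambda\tau)^{-2}$ implement
$$p_i\leftarrow p_i-\sum_{j<i}\langle\bar p_j,\bar p_i\rangle p_j.$$
We can thus run Gram–Schmidt. With exact normalization, $\bar p_1,\bar p_2,\bar p_3$ become orthonormal, and
$$\Pi=\sum_{j=1}^3p_j\bar p_j^\top\in\mathbb R^{D\times3}\qquad\text{satisfies}\qquad\overline{\Pi r}=r\quad(r\in\mathbb R^3).$$

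Next transfer from these three tokens to token $n$, with $S=e_De_1^\top$ and weights $2^{-b}/(\lambda\tau)$. Token $n$ becomes $\lambda\tau p_4$, where $p_4=2^{-b}x_n[1]\,\Pi e_3$ in the limit. One more round of normalization gives $p_4=\Pi e_3$.

There are four normalization rounds. All lengths being normalized are at least $2^{-O(b)}$, and all entries are at most $2^{O(b)}$. So each round and each projection amplifies errors by at most $2^{O(b)}$. Hence $O(b+\log(1/\eta))$ operations produce the frame to entrywise accuracy $\eta$. We assume that it is exact until Step 5.

**Step 3: three registers.** Call $\bar v=(X,M,A)$ the registers. Initially they hold $(x_N[1],x_N[2],0)$.

A transfer from $p_1,p_2,p_3$ implements $v\leftarrow v+\Pi Wv$ for any $W\in\mathbb R^{3\times D}$. In particular, it can apply any linear map to the registers. Since $\bar p_4=e_3$, the shear (8), with its coefficient divided by $(\lambda\tau)^6$, implements $A\leftarrow A+cX^3$. Permuting registers gives this operation for any two distinct registers. All these operations preserve
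$$\zeta=v-\Pi\bar v.$$
We use $A$ as scratch and build two kinds of instruction. For any prescribed accuracy $2^{-\mathrm{poly}}$, each takes polynomially many operations, with coefficients and register values at most $2^{\mathrm{poly}}$.

*Sign instructions.* For $Y,U\in\{X,M\}$, we implement
$$Y\leftarrow Y+c\operatorname{sgn}U,\qquad\text{provided }2^{-\mathrm{poly}}\le|U|\le2^{\mathrm{poly}}.$$
Let $Y'$ be the member of $\{X,M\}$ other than $Y$. Copy a positive multiple of $U$ into $A$, so that $2^{-\mathrm{poly}}\le|A|\le1$. Consider
$$h(A,Y')=(\nu(A)+\epsilon Y',\ A),\qquad h^{-1}(A,Y')=\big(Y',\ (A-\nu(Y'))/\epsilon\big).$$
Both maps consist of linear operations and one cubic shear. Apply $h$ a total of $k$ times, add $cA$ to $Y$, and apply $h^{-1}$ a total of $k$ times. This restores $Y'$ exactly.

Since $|\nu'|\le2$ on $[-3/2,3/2]$, the value of $A$ used in the addition differs from the $k$-th iterate of $\nu$ by at most $2^k\epsilon\max(2,|Y'|)$, provided this bound is below $1/2$. Taking $k=\mathrm{poly}$ and then $\epsilon=2^{-\mathrm{poly}}$ gives the required accuracy. When $M>0$, the choice $U=M$ lets us add constants.

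*Load instructions.* Assume $M\ge2^{-\mathrm{poly}}$. We can put any of the following numbers in $X$ while preserving $M$, to the required accuracy.

- To load $\zeta[\alpha]$, set the registers to $(0,\epsilon M,0)$. Add $v[\alpha]=\zeta[\alpha]+\epsilon M\Pi_{\alpha2}$ to $X$, and rescale $M$.
- To load $z_j[1]z_j[\alpha]$ for $j\le n-4$, use a sign instruction and linear maps to set the registers to $(0,M,\epsilon)$. Transfer from token $j$ with $S=e_\alpha e_D^\top$. This adds $\epsilon z_j[\alpha]z_j$ to $v$. Divide $X$ by $\epsilon$. The change in $M$ is at most $\epsilon2^{2b}$.
- To load $\Pi_{\alpha1}$, use the same procedure with sources $p_1,p_2,p_3$. Swapping the first two registers before and after the transfer loads $\Pi_{\alpha2}$.

Loads of the second kind can alter $\zeta$, so all loads of the first kind are done before them. No other operation reads a query coordinate outside the registers.

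**Step 4: the program.** For now, treat all instructions as exact. List as $\xi_1,\dots,\xi_m$ the numbers $x_N[1]$ and $x_N[2]$, followed by all the loadable numbers above. Then $m=O(nd)$, and $|\xi_i|\le B/4$ for some $B=2^{O(b)}$. These numbers determine the inputs through
$$z_j[\alpha]=\frac{z_j[1]z_j[\alpha]}{\sqrt{z_j[1]^2}},\qquad
x_N[\alpha]=\zeta[\alpha]+\Pi_{\alpha1}x_N[1]+\Pi_{\alpha2}x_N[2].\tag{9}$$

*Avoiding digit boundaries.* Let $k$ be a sufficiently large constant multiple of $b$, and put
$$t_i=\theta+\xi_i/B,\qquad\gamma=2^{-k-b-1}/m.$$
If $\theta$ is uniform on $[1/4,3/4]$, then $t_i$ is within $\gamma$ of $2^{-k}\mathbb Z$ with probability at most $2^{k+1}\gamma$. By a union bound and Fubini's theorem, we can fix $\theta$ so that the regular prompts for which this happens to some $t_i$ have $\mu$-probability at most $2^{-b}$. Discard them. Every remaining $t_i$ lies in $(0,1)$.

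By (9) and regularity, a polynomial-size circuit computes suitable $\hat z_j$ and $\hat x$ from the first $k$ binary digits of the $t_i$. Compose it with $\mathcal A$. We obtain a polynomial-size circuit $\mathcal A'$ of AND and NOT gates that outputs the $2b+2$ binary digits of
$$o=\big(\mathcal A(\hat z_1,\dots,\hat z_{n-4},\hat x)+2^b\big)/2^{b+2}\in[0,1/2].$$

*Memory.* We keep $L=\mathrm{poly}$ binary slots in the form
$$M=\sum_{i=1}^L\beta_i2^{-i}+2^{-L}t_1,\qquad\beta_i\in\{0,1\}.$$
Thus $M\in(0,1)$, and $M$ is at distance at least $2^{-L}\gamma$ from $2^{-L-k}\mathbb Z$. To initialize, swap $X$ and $M$, so that $M=\xi_1\ge2^{-b}$ and $X=\xi_2$. Then scale $M$ and add a constant to obtain $M=2^{-L}t_1$.

*Reading and writing.* If $X=t-\frac12$, the first digit of $t$ is $(1+\operatorname{sgn}X)/2$. The update
$$X\leftarrow2X-\tfrac12\operatorname{sgn}X$$
advances to the next digit. To add the current digit, or its complement, into slot $i$, perform
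$$M\leftarrow M+2^{-i-1},\qquad M\leftarrow M\pm2^{-i-1}\operatorname{sgn}X.$$
We first store $k$ digits of $t_2$. We then load each remaining $\xi_i$ and store $k$ digits of $t_i$. The digits of $t_1$ are already present after position $L$. Any stored digit can be read by setting $X\leftarrow M-\frac12$ and advancing to its position. The distances from dyadic points ensure that every sign argument has magnitude at least $2^{-\mathrm{poly}}$.

*Gates.* For NOT, write the complement into a fresh slot. For AND, reserve two fresh slots $i,i+1$ and add both input bits into slot $i+1$. The carry in slot $i$ is their conjunction. So polynomially many instructions evaluate $\mathcal A'$.

*Output.* Reserve the first $2b+2$ slots for the digits of $o$, and leave the next two empty. At the end, $0\le M-o<2^{-2b-4}$. Compute $2^{b+2}M-2^b$ in $X$ and copy it to $A$. The register $A$ is the prediction, and it is within $2^{-b-2}$ of the circuit's answer.

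**Step 5: accuracy.** We make three choices in order, each adding an error of at most $2^{-b-2}$.

1. *Instructions.* The program has polynomially many instructions. As long as no sign argument crosses zero, each acts affinely on $(X,M)$ with coefficients at most $2^{\mathrm{poly}}$. All sign margins are at least $2^{-\mathrm{poly}}$. An accuracy of $2^{-\mathrm{poly}}$ per instruction therefore preserves every sign and gives the required final error. This fixes all operations after Step 2.

2. *Frame.* Those operations are polynomial maps of bounded degree in the query, the examples and $p_1,\dots,p_4$, with coefficients at most $2^{\mathrm{poly}}$. With the exact frame, the registers and every increment of $v$ have size at most $2^{\mathrm{poly}}$, and hence so does $v$. Each operation is thus $2^{\mathrm{poly}}$-Lipschitz in a unit neighborhood of this trajectory. There are polynomially many operations, so a frame accuracy $\eta=2^{-\mathrm{poly}}$ suffices. Step 2 attains it in polynomial depth.

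3. *Limits.* Take $\tau$ finite and sufficiently large. Then replace each transfer by one layer and each cubic shear by two, as in Step 1. These approximations are uniform on regular prompts, and their accuracy does not affect the depth.

The total error is at most $2^{-b}$. □

### A.5 Proof of Corollary 5.2 (Removing attention)

In a unit neighborhood of its activations on a regular prompt, each hybrid layer is Lipschitz with constant $2^{\mathrm{poly}(D',b,n)}$. Hence there is $b'=\mathrm{poly}(\ell,D',b,n)$, with $b'\ge b+1$, such that fixed-point evaluation on inputs accurate to $2^{-b'}$ has error at most $2^{-b-1}$. This evaluation is a polynomial-size circuit.

Apply Theorem 5.1 to that circuit with precision $b'$. Every $b$-regular prompt is $b'$-regular, and the hybrid's sign-equivariance cancels the signs $\sigma_k$. □
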